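# A Short Proof of the Minimax-Regret Sample Selection Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trial is used to choose a treatment for each of several subpopulations, its designer must divide a fixed enrollment budget among them. Hu, Zhu, Brunskill and Wager (2024) showed that, for Gaussian outcomes, a two-thirds-power allocation followed by the difference-in-means rule is nearly minimax-regret. We give a short, self-contained proof. It consists of one application of Bayes' rule and a comparison of $x^{-1/2}$ with two straight lines. It also makes the error term explicit: the relative loss from rounding is at most the fraction of the budget that rounding leaves unspent.

## 1 Introduction

A randomized trial often has to support several decisions at once, one for each group in a heterogeneous population. A place given to one group improves that group's decision at the expense of the others. How should the places be shared?

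Hu et al. (2024, Theorem 2.1) answer this question for a Gaussian model with $G$ groups and at most $N$ participants. Suppose group $g$ has weight $\alpha_g$ and its two arm variances sum to $v_g$. They enroll in proportion to $v_g^{1/3}\alpha_g^{2/3}$, round down to even numbers, and treat a group when its difference in means is positive. Their theorem says that this decision rule is exactly minimax-regret, and that the allocation is optimal up to a relative error $O(N^{-1})$.

Their proof reduces each group to one statistic by sufficiency, passes to threshold rules by the complete class theorem of Karlin and Rubin (1956), compares thresholds, and solves the adversary's first-order condition. It then finds the continuous optimum with a Lagrange multiplier, bounds the additive rounding error, and divides by the order of the optimum.

The purpose of this paper is to replace these steps with two observations.

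1. Let the adversary toss a coin for the sign of each effect, and split the effect between the arms in proportion to their variances. The likelihood of the raw data then shows that the difference-in-means rule is the best response in all groups at once.
2. The resulting regret is a constant times an average of $x^{-1/2}$, where $x$ is the ratio of actual to ideal enrollment. A line below this curve bounds every design from below, and a line above it bounds the rounded design from above.

No result from decision theory is invoked, and no optimality equation is solved. The error bound obtained is $2G/N$, whatever the weights and variances. Section 2 gives the theorem and its proof. Section 3, which the proof does not use, examines the role of the nuisance parameters.

### 1.1 Related work

Proving that a rule is minimax by exhibiting a least favorable prior is a classical method, and the first observation is an instance of it. Bahadur and Robbins (1950) studied the choice between two normal populations with a common variance under regret loss. Symmetric two-point priors are familiar in treatment choice from Stoye (2009, 2012), and Stoye (2009) shows that minimax-regret decisions separate across covariate values. Tetenov (2012) treats the Gaussian problem through threshold rules.

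For unequal variances, the closest work is Joo (2025, Section 5.2.1). He notes that with two arms the empirical success rule stays optimal while the support of the least favorable prior moves. His general theory concerns a single population with many arms, and rests on a minimax theorem and Carathéodory's theorem. We also recall a variance-dependent two-point prior from Adusumilli (2022). We claim no novelty for such priors. Here one is written down explicitly and applied to the entire stratified sample, so that no preliminary reduction is needed.

On the design side, Manski (2004) bounds the regret of empirical success rules by a weighted sum of inverse square roots of sample sizes. As we recall, the exponent $2/3$ already appears for bounded outcomes in Schlag (2006) and Manski and Tetenov (2016). The efficiency of rounded designs is studied by Pukelsheim and Rieder (1992) and Pukelsheim (1997). Our lower line is the tangent from the usual proof of Jensen's inequality. We have not seen it paired with an upper line to give the unspent-budget bound (3), and we know of no earlier proof of the full theorem besides the original.

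## 2 Minimax-Regret Sample Selection

We use the model of Hu et al. (2024). The experimenter enrolls an even number $n_g$ of units from each group $g=1,\dots,G$ and assigns a random half of them to treatment. Given the assignments, the outcomes are independent. In group $g$ they have law
$$N(b_g-\tau_g/2,\ s_{0,g}^2)\ \text{ under control},\qquad N(b_g+\tau_g/2,\ s_{1,g}^2)\ \text{ under treatment}.$$
The variances are known and positive, and we write $v_g=s_{0,g}^2+s_{1,g}^2$. The effects $\tau_g$ and the baselines $b_g$ are unknown.

A decision rule is a measurable map from the full data $D$ to $\delta(D)\in[0,1]^G$. Allowing fractional values only adds competitors, since the optimal rule will take values in $\{0,1\}^G$. Given weights $\alpha_g>0$, the utility is $\sum_g\alpha_g\tau_g\delta_g$ and the regret is
$$R(\delta)=\sum_{g}\alpha_g\big(\max(\tau_g,0)-\tau_g\,\delta_g(D)\big).$$

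**Definition 1.** Write $|\mathbf n|=\sum_g n_g$ and $\mathcal N=\{\mathbf n\in(2\mathbb Z_{\ge0})^G:|\mathbf n|\le N\}$. For $\mathbf n\in\mathcal N$, the worst-case regret is
$$H(\mathbf n)=\inf_{\delta}\ \sup_{b,\tau\in\mathbb R^G}\ \mathbb E_{b,\tau}[R(\delta)].\tag{1}$$

Hu et al. display only $\tau$ in the supremum and leave $b$ implicit. Section 3 covers the other ways of reading their definition.

**Theorem 2.1.** *Let*
$$A=\sum_g v_g^{1/3}\alpha_g^{2/3},\qquad \tilde n_g=\frac{v_g^{1/3}\alpha_g^{2/3}}{A}\,N,\qquad n_g^*=2\lfloor \tilde n_g/2\rfloor.\tag{2}$$
*If every $n_g^*$ is positive, then*
$$\frac{H(\mathbf n^*)-\min_{\mathbf n\in\mathcal N}H(\mathbf n)}{\min_{\mathbf n\in\mathcal N}H(\mathbf n)}\ \le\ \frac{N-|\mathbf n^*|}{N}\ <\ \frac{2G}{N}.\tag{3}$$
*Moreover, let $\mathbf n\in\mathcal N$ have positive entries, and let $\hat\tau_g=\bar Y_{1,g}-\bar Y_{0,g}$ be the treated sample mean minus the control sample mean in group $g$. Then the rule $\delta^{\mathrm{DM}}_g=I(\hat\tau_g>0)$ attains the infimum in (1), and up to null sets it is the only rule that does.*

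This contains the theorem of Hu et al. They assume that the weights and variances are bounded away from $0$ and $\infty$, so that $0<c\le v_g^{1/3}\alpha_g^{2/3}\le C$ for some constants $c$ and $C$. Every $n_g^*$ is then positive once $N\ge 2GC/c$, and (3) gives their rate $O(N^{-1})$.

*Proof of Theorem 2.1.* We use two lemmas, both proved in Supplement A. The first settles the claim about the decision rule. Let $\Phi$ be the standard normal distribution function. The function $t\,\Phi(-t)$ is continuous and positive on $(0,\infty)$ and tends to $0$ at both ends, so it has a maximum $C_0>0$ at some $t_0>0$.

**Lemma 2.2.** *If some $n_g=0$, then $H(\mathbf n)=\infty$. Otherwise*
$$H(\mathbf n)=C_0\sum_g\alpha_g\sqrt{2v_g/n_g},$$
*and $\delta^{\mathrm{DM}}$ is, up to null sets, the unique rule attaining this value.*

We may therefore restrict attention to designs with positive entries. Put $x_g=n_g/\tilde n_g$ and $L=C_0\sqrt{2A^3/N}$. By (2), $\alpha_g\sqrt{v_g}=(A\tilde n_g/N)^{3/2}$, so
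$$\frac{H(\mathbf n)}{L}=\sum_g\frac{\tilde n_g}{N}\,x_g^{-1/2}.\tag{4}$$
The weights $\tilde n_g/N$ sum to one, and the average of the $x_g$ under these weights is $|\mathbf n|/N$. Any linear bound on $x^{-1/2}$ thus bounds $H(\mathbf n)$ in terms of $|\mathbf n|$ alone.

**Lemma 2.3.** *We have $x^{-1/2}\ge(3-x)/2$ for $x>0$, and $x^{-1/2}\le 2-x$ for $1/2\le x\le1$.*

The first inequality applies to every design. The second applies to $\mathbf n^*$, because $n_g^*\le\tilde n_g<n_g^*+2\le 2n_g^*$. Substituting in (4) gives
$$\frac{H(\mathbf n)}{L}\ge\frac{3-|\mathbf n|/N}{2}\ge1\quad\text{for all }\mathbf n\in\mathcal N,\qquad\qquad \frac{H(\mathbf n^*)}{L}\le 2-\frac{|\mathbf n^*|}{N}.$$
Since $|\mathbf n^*|>N-2G$, this proves (3). ∎

Informally, the allocation $\tilde{\mathbf n}$ gives each group a share of the sample equal to its share of the regret. A lost participant then costs about the same in every group, which is why only the total number of unused places enters the bound.

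## 3 The Role of the Nuisance Parameters

The supremum over $b$ in (1) expresses that the experimenter does not know the baselines. One could instead fix $b$, maximize over $\tau$ alone, and admit only rules that are unchanged when a constant is added to all outcomes of any one group. The expected regret of such a rule does not depend on $b$, and $\delta^{\mathrm{DM}}$ is such a rule. This reading therefore gives the same $H$ and the same theorem.

The remaining possibility is that $b$ is fixed and the rule may use it. The same argument solves this problem too, as Supplement B shows.

**Proposition 3.1.** *Suppose that $b$ is known and that the supremum in (1) is over $\tau$ only. Then Lemma 2.2 and Theorem 2.1 hold with $v_g$ and $\hat\tau_g$ replaced by*
$$v_g'=\frac{4s_{0,g}^2s_{1,g}^2}{v_g},\qquad \hat\tau_g'=\frac{2}{v_g}\Big(s_{0,g}^2(\bar Y_{1,g}-b_g)-s_{1,g}^2(\bar Y_{0,g}-b_g)\Big).$$

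If $s_{0,g}=s_{1,g}$ for all $g$, then $v_g'=v_g$ and $\hat\tau_g'=\hat\tau_g$, so Theorem 2.1 is unchanged. Otherwise $v_g'\le v_g$ for all $g$, with strict inequality for some $g$. The worst-case regret of $\delta^{\mathrm{DM}}$ is the same as before, so that rule is no longer minimax. With unequal arm variances, the theorem of Hu et al. must therefore be read with unknown baselines, and Definition 1 does not weaken it.

Hu et al. also remark that $s_{0,g}$ and $s_{1,g}$ may be taken as upper bounds on unknown standard deviations. Our proof covers this version. Smaller variances can only decrease the expected regret of $\delta^{\mathrm{DM}}$, given in (S1) below, while the prior used for the lower bound remains available.

## 4 Discussion

The bound (3) can be read off from the design itself. In the vaccine example of Hu et al., the allocation $(6100,3218)$ leaves $2$ of $9320$ places unused. Its worst-case regret in the Gaussian model is therefore within $0.022\%$ of the optimum.

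The order $N^{-1}$ cannot be improved for $\mathbf n^*$. With two identical groups and $N=4k+2$, we have $\mathbf n^*=(2k,2k)$, while $(2k+2,2k)$ is also feasible. By Lemma 2.2, the ratio of their worst-case regrets is
$$\frac{2}{1+\sqrt{k/(k+1)}}=1+N^{-1}+O(N^{-2}).$$

Finally, normality enters only through Lemma 2.2. The rest of the proof applies to any criterion of the form $\sum_g a_gn_g^{-1/2}$ with $a_g>0$, including the regret bound of Manski (2004) when the arms are balanced within groups.

# Supplemental Materials

## A Proof of Lemmas

*Proof of Lemma 2.2.* If $n_g=0$, then $p=\mathbb E_{b,\tau}[\delta_g]$ does not depend on $\tau_g$. One of the choices $\tau_g=\pm t$ gives expected regret at least $\alpha_g t\max(p,1-p)$, which is unbounded in $t$.

Now let every $n_g$ be positive, and put $\sigma_g^2=2v_g/n_g$. Since $\hat\tau_g\sim N(\tau_g,\sigma_g^2)$,
$$\mathbb E_{b,\tau}[R(\delta^{\mathrm{DM}})]=\sum_g\alpha_g|\tau_g|\,\Phi(-|\tau_g|/\sigma_g)\ \le\ C_0\sum_g\alpha_g\sigma_g,\tag{S1}$$
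with equality whenever $|\tau_g|=t_0\sigma_g$ for all $g$.

Draw $\tau_g=\pm t_0\sigma_g$ by independent fair coins. Choose $b_g$ so that the treated and control means are
$$\tau_g s_{1,g}^2/v_g\qquad\text{and}\qquad-\tau_g s_{0,g}^2/v_g,$$
which is possible because these differ by $\tau_g$. The $N(\mu,s^2)$ density at $y$ is $e^{y\mu/s^2}$ times a factor that does not depend on the sign of $\mu$. So, up to factors free of the coins, a treated outcome $y$ in group $g$ contributes $e^{y\tau_g/v_g}$ to the likelihood, and a control outcome contributes $e^{-y\tau_g/v_g}$. By Bayes' rule, on the $2^G$ possible values of $\tau$,
$$\mathbb P(\tau\mid D)\ \propto\ \prod_g\exp\big(\tau_g\hat\tau_g/\sigma_g^2\big).\tag{S2}$$

Hence $\mathbb E[\tau_g\mid D]$ has the sign of $\hat\tau_g$, and $\delta^{\mathrm{DM}}$ maximizes the posterior utility $\sum_g\alpha_g\mathbb E[\tau_g\mid D]\,\delta_g$. Averaging over the coins and the data, we get for every rule $\delta$
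$$\sup_{b,\tau}\mathbb E_{b,\tau}[R(\delta)]\ \ge\ \mathbb E[R(\delta)]\ \ge\ \mathbb E[R(\delta^{\mathrm{DM}})]\ =\ C_0\sum_g\alpha_g\sigma_g,$$
which matches (S1). Each $\hat\tau_g$ is almost surely nonzero, so the second inequality is strict unless $\delta=\delta^{\mathrm{DM}}$ almost surely. All laws of $D$ in the model have the same null sets, so this gives uniqueness. ∎

*Proof of Lemma 2.3.* The function $x^{-1/2}$ is convex. It lies above its tangent at $x=1$, which is $(3-x)/2$. It lies below $2-x$ on $[1/2,1]$ because it does so at both endpoints: $\sqrt2\le 3/2$ and $1\le1$. ∎

## B Proof of Proposition 3.1

Subtracting the known baselines, we may assume $b=0$. The case of an empty group is as before. Otherwise put $\sigma_g^2=2v_g'/n_g$. Then $\hat\tau_g'\sim N(\tau_g,\sigma_g^2)$, so (S1) holds for the rule $I(\hat\tau_g'>0)$.

Draw $\tau_g=\pm t_0\sigma_g$ by independent fair coins, now keeping $b=0$. Up to factors free of the coins, group $g$ contributes
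$$\exp\left\{\frac{n_g\tau_g}{4}\left(\frac{\bar Y_{1,g}}{s_{1,g}^2}-\frac{\bar Y_{0,g}}{s_{0,g}^2}\right)\right\}=\exp\big(\tau_g\hat\tau_g'/\sigma_g^2\big)$$
to the likelihood. Thus (S2) holds with $\hat\tau_g'$ in place of $\hat\tau_g$, and the remaining steps in the proofs of Lemma 2.2 and Theorem 2.1 are unchanged. ∎
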